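# Random Coefficients without Linearity: Identification and Minimax Rates in Analytic Structural Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study structural models $Y=\phi(X,\beta)$ with $q$ outcomes, $p$ regressors and $d$ random coefficients. The function $\phi$ is known and real analytic. The coefficients are independent of the regressors and have an arbitrary distribution on a compact set. Suppose that, at one regressor value, the outcomes and marginal effects of an individual determine the coefficients, with a Jacobian of full rank. We show that arbitrarily small continuous variation of the regressors around this value identifies the distribution of $\beta$. Our main result is a global stability estimate for this problem. It implies that a least squares estimator recovers every moment at a polynomial rate, the distribution at the Wasserstein rate $1/\log n$, and a density of Sobolev smoothness $s$ at the rate $(\log n)^{-s}$. The last two rates are minimax when some direction in the coefficient space is hidden, as happens with bounded regressors and a random intercept. When all directions are visible, in a sense made precise below, the minimax rate for the density is $n^{-s/(2s+2d-q)}$. We also prove that the order condition $d\le p+q$ is necessary for identification in every semialgebraic model, including models with censored or discrete outcomes.

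**Keywords:** Random Coefficients, Nonseparable Models, Order Condition, Inverse Problems, Generalized Radon Transform.

## 1 Introduction

The parameters that differ across consumers or firms seldom enter their decisions linearly. Elasticities of substitution, degrees of risk aversion and saturation levels are examples. A model that lets such parameters vary in the population has the form

$$Y_i=\phi(X_i,\beta_i),\tag{1}$$

where $Y_i\in\mathbf R^q$ and $X_i\in\mathbf R^p$ are observed, $\beta_i\in\mathbf R^d$ is unobserved and independent of $X_i$, and $\phi$ is supplied by theory. Each individual is observed once. The object of interest is the joint distribution of $\beta_i$.

The linear case $\phi(x,b)=x^Tb$ is well understood. Following Beran and Hall (1992) and Beran, Feuerverger and Hall (1996), Hoderlein, Klemelä and Mammen (2010, henceforth HKM) invert the Radon transform. They obtain the rate $n^{-s/(2s+2d-1)}$ when the regressors point in all directions. Holzmann and Meister (2020) treat a regressor with polynomial tails. With an intercept and bounded regressors the rates become logarithmic; see Hohmann and Holzmann (2016), Gaillac and Gautier (2022) and the preprint *Sharp stability for restricted Cramér–Wold projections* (2026). At the other extreme, an unrestricted nonseparable model identifies local averages of marginal effects (Hoderlein and Mammen, 2007). HKM attribute their stronger conclusions to linearity.

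The aim of this paper is to find out what can replace linearity. Consider a scalar outcome, an analytic $\phi$ and compactly supported coefficients. It turns out to be enough that

$$b\mapsto\big(\phi(x,b),\ \partial_x\phi(x,b)\big)$$

is one-to-one, with a Jacobian of full rank, at a single point $x$ around which the regressors vary continuously. This is a single crossing condition, and it can be checked by differentiating the model once. Under its version for $q$ outcomes we obtain three conclusions.

1. The distribution of $\beta$ is identified. Moreover, the expectation of any analytic function of $\beta$ depends Hölder continuously on the distribution of the data (Theorems 1 and 3).
2. Least squares estimates moments at a polynomial rate, and the distribution and its density at the logarithmic rates of the linear model. The logarithmic rates are optimal if a direction is hidden (Theorems 4 and 5).
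3. If every direction is visible from a point at which the single crossing condition holds, and $\partial_b\phi$ has full row rank, the minimax rate for the density is $n^{-s/(2s+2d-q)}$. For $q=1$ this is the rate of HKM (Theorem 6).

In both regimes, therefore, nonlinearity does not change the rate. Our condition requires $d\le p+q$. Theorem 2 shows that this is no artifact of the method: no semialgebraic model with $d>p+q$ is identified.

Earlier econometric work on nonlinear models restricts the problem in other ways. Fox and Gandhi (2016) take the distribution of types to be discrete. Lewbel and Pendakur (2017) use mutually independent coefficients. Hoderlein, Nesheim and Simoni (2017) allow general structural functions under a completeness condition. Gaillac and Gautier (2021) treat models built on linear indices. Our estimator is a version of that of Fox, Kim, Ryan and Bajari (2011), whose consistency Fox, Kim and Yang (2016) establish when identification is assumed; see also Beran and Millar (1994). Masten (2018) and Hoderlein, Holzmann and Meister (2017) prove that the joint distribution is not identified in particular systems of equations.

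Technically, (1) defines a generalized Radon transform. Uniqueness theorems for analytic transforms go back to Boman and Quinto (1987), and a general one is due to Mazzucchelli, Salo and Tzou (2023). Our condition is a form of the Bolker condition used there, and Theorem 1 by itself is a result of that type. The main new step is the global quantitative estimate of Theorem 3. To our knowledge it has not been available for nonlinear transforms with a limited range of directions. For local estimates in the linear case, see Caro, Dos Santos Ferreira and Ruiz (2014).

The proof of Theorem 3 is self-contained, but it borrows three ideas. Complex Gaussian kernels come from Sjöstrand (1982). The harmonic measure step is Kashiwara's "watermelon" argument, as used by Dos Santos Ferreira, Kenig, Sjöstrand and Uhlmann (2009). The idea of propagating exponential smallness of low frequencies is used for wave equations by Laurent and Léautaud (2019). Theorem 2 rests on the counting argument of Bernstein (1972), used for elimination as in Zeilberger (1990). The mechanism behind Theorem 5 is of the kind studied by Koch, Rüland and Salo (2021). The elliptic estimate in Theorem 6 follows Guillemin (1985); see also Homan and Zhou (2017).

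Section 2 treats identification. Section 3 defines the estimator, and Section 4 contains the stability estimate and the rates. Section 5 discusses endogeneity and binary outcomes, and Section 6 concludes. Proofs of the theorems are in the appendix.

## 2 Nonparametric Identification of the Distribution of Random Coefficients

### 2.1 A Sufficient Condition

We observe i.i.d. pairs $(Y_i,X_i)$, $i=1,\dots,n$, from (1), and write $\nu$ for the distribution of $\beta$. For $w=(\lambda,x)\in\mathbf R^q\times\mathbf R^p$ put

$$\Phi(w,b)=\lambda^T\phi(x,b),\qquad J_w(b)=\partial_w\Phi(w,b)=\big(\phi(x,b),\ \partial_x\phi(x,b)^T\lambda\big)\in\mathbf R^{q+p}.$$

Thus $J_w(b)$ lists the outcomes of type $b$ at $x$, and the marginal effects of the regressors on the index $\lambda^TY$. We make the following assumptions.

**(A1)** $X$ and $\beta$ are independent and take values in known compact sets $\mathcal X$ and $\Theta$. On some nonempty open set $U\subset\mathcal X$, the distribution of $X$ is bounded below by a positive multiple of Lebesgue measure.

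**(A2)** $\phi$ is known and real analytic on a neighborhood of $\mathcal X\times\Theta$.

Call $w=(\lambda,x)$ *separating* if $\lambda\ne0$, $x\in U$, the map $J_w$ is one-to-one on $\Theta$, and $\partial_bJ_w$ has rank $d$ on $\Theta$.

**(A3)** There exists a separating $w$.

For a scalar outcome one may take $\lambda=1$. Compactness of $\mathcal X$ is harmless for identification and for upper bounds, since observations may be discarded. The distribution $\nu$ may be discrete, continuous or singular, and its components may be dependent.

**Theorem 1** *Assume (A1)–(A3). Two distributions on $\Theta$ that generate the same distribution of $(Y,X)$ are equal.*

The marginal effects in (A3) are not observed, because no individual is seen at two values of $x$. The theorem says that the cross section identifies $\nu$ nevertheless.

The linear model satisfies (A3), with or without an intercept. Here are three nonlinear examples.

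*Random curvature.* Let $Y=\beta_1+\sum_{j=1}^pm_j(X_j,\beta_{j+1})$ with known analytic $m_j$, and let $\Theta$ be a box. Then (A3) holds if, at one $x\in U$, none of the derivatives $\partial_x\partial_bm_j(x_j,\cdot)$ has a zero. This covers Box–Cox transforms $m_j(x,b)=(x^b-1)/b$ of positive regressors with individual exponents.

*CES technologies.* With positive inputs and a known $\alpha\in(0,1)$, let log output be

$$Y=\beta_1+\frac{\beta_2}{\beta_3}\log\big(\alpha X_1^{\beta_3}+(1-\alpha)X_2^{\beta_3}\big),\qquad\beta_2>0.$$

The two output elasticities have sum $b_2$ and ratio $\frac{\alpha}{1-\alpha}(x_1/x_2)^{b_3}$. If $x_1\ne x_2$, they determine $b_2$ and $b_3$ smoothly, and the level then gives $b_1$. Hence one cross section identifies the joint distribution of productivity, returns to scale and the substitution parameter.

*Saturating responses.* Let $Y=\beta_1(1-e^{-\beta_2X})$ with positive $X,\beta_1,\beta_2$. The ratio $\partial_x\phi/\phi=b_2/(e^{b_2x}-1)$ has a negative derivative in $b_2$, so (A3) holds.

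### 2.2 The Order Condition

Assumption (A3) forces $d\le p+q$. One may suspect that a density of $d$ variables can never be recovered from a density of fewer variables. This is false. In the model

$$Y=\beta_1+\beta_2X+\beta_3e^X,\tag{2}$$

$\mathbf E[Y^k|X=x]$ is a combination of the linearly independent functions $x^ie^{jx}$, and its coefficients give all moments of $\beta$ of order $k$. So (2) is identified under (A1), although $d=3$ and $p+q=2$; compare Cuesta-Albertos, Fraiman and Ransford (2007). In particular, (A3) is not necessary.

The count is nevertheless correct for a large class of models. A function is *semialgebraic* if its graph is a finite Boolean combination of sets defined by polynomial inequalities. This includes polynomial and rational models, censoring, and discrete choice with polynomial utilities. It also includes unique solutions of polynomial optimization or equilibrium problems. The next theorem does not use (A1)–(A3).

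**Theorem 2** *Let $\phi$ be semialgebraic and let $X$ be independent of $\beta$. Suppose that $X$ has $p$ components with a joint density and $Y$ has $q$ real components. Both may have further components that take finitely many values. Let $d>p+q$.*

*If $\nu$ is bounded below by a positive multiple of Lebesgue measure on some ball in $\mathbf R^d$, then there is an infinite-dimensional convex set of distributions that agree with $\nu$ outside the ball and generate the same distribution of $(Y,X)$.*

The theorem applies to quadratic regression, where $(d,p+q)=(3,2)$. It also applies to the linear triangular model with one instrument, $(4,3)$, and to two simultaneous linear equations with one instrument each, $(6,4)$. The known failures of joint identification in these models thus have a common cause.

**Remark 1** For generic polynomial models, the order condition is also sufficient locally. Let $d\le p+q$ and fix a bound of at least two on the degree. Take $\phi_1=b_1+\sum_jx_jb_{q+j}$ and $\phi_i=b_i$ for $2\le i\le q$, with $b_l=0$ for $l>d$. For $\lambda=(1,0,\dots,0)$, some $d\times d$ minor of $\partial_bJ_w$ is then nonzero. This minor is a polynomial in $x$, $b$ and the coefficients of $\phi$. Hence, for almost every polynomial $\phi$, almost every $b$ has a neighborhood $\Theta$ on which (A3) holds.

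## 3 A Least Squares Estimator

Let $\mathcal Y$ be a compact box that contains $\phi(\mathcal X\times\Theta)$ in its interior. For a signed measure $u$ on $\Theta$ define

$$F_u(y|x)=u\{b:\phi(x,b)\le y\},\qquad\Delta(u)^2=\mathbf E\int_{\mathcal Y}F_u(y|X)^2\,dy,$$

where the inequality is componentwise. Then $F_\nu$ is the conditional distribution function of $Y$ given $X$, and $\Delta(\nu'-\nu)$ measures the observable difference between two populations. The sample criterion is

$$Q_n(\nu')=\frac1n\sum_{i=1}^n\int_{\mathcal Y}\big(I\{Y_i\le y\}-F_{\nu'}(y|X_i)\big)^2dy.$$

Our estimator $\hat\nu$ is any measurable choice of a distribution on $\Theta$ that minimizes $Q_n$ up to a fixed multiple of $n^{-1/2}$. It is enough to minimize over the weights on an $n^{-1/2}$-net of $\Theta$, which is a convex quadratic program. No penalty and no estimate of the design density are needed.

To estimate a density we remove the high frequencies:

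$$\hat f(b)=(2\pi)^{-d}\int_{|\omega|\le1/h}e^{-i\omega^Tb}\int e^{i\omega^Tb'}d\hat\nu(b')\,d\omega.\tag{3}$$

## 4 Large Sample Behavior

### 4.1 Stability and Rates of Convergence

For an open set $\Omega\subset\mathbf C^d$ write $\|a\|_\Omega=\sup_\Omega|a|$. The following is our main result.

**Theorem 3** *Assume (A1)–(A3), and let $\Omega\subset\mathbf C^d$ be an open neighborhood of $\Theta$. There are $C<\infty$ and $\kappa\in(0,1]$ such that*

$$\Big|\int a\,du\Big|\le C\,\|a\|_\Omega\,\Delta(u)^\kappa$$

*for every bounded holomorphic function $a$ on $\Omega$ and every signed measure $u$ on $\Theta$ of total variation at most one.*

The idea of the proof is as follows. The data determine the integrals of $e^{\tau\Phi(w,b)}$, also for complex $w$. For large $\tau$ these integrals concentrate on an extreme type. Near that type, (A3) lets us combine different values of $w$ to produce any analytic factor, and this determines the distribution there. One could now remove these types and repeat, but iterating a logarithmic estimate would lose a further logarithm in each round. We instead consider the set of all types at which a certain exponential estimate fails, and show that it cannot have an extreme type.

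Let $W_1$ denote the Wasserstein distance. For $s>0$, let $\mathcal F(s,M)$ be the class of densities $f$ that vanish outside $\Theta$ and satisfy $\|f\|_\infty\le M$ and $\|f\|_{H^s(\mathbf R^d)}\le M$.

**Theorem 4** *Assume (A1)–(A3), and let $\Omega$ and $\kappa$ be as in Theorem 3. Uniformly over all distributions $\nu$ on $\Theta$ and all $n\ge2$,*

$$\mathbf E\sup_{\|a\|_\Omega\le1}\Big|\int a\,d(\hat\nu-\nu)\Big|^2\le Cn^{-\kappa/2},\qquad\mathbf E\,W_1(\hat\nu,\nu)\le\frac C{\log n},$$

*where the supremum is over holomorphic $a$. If $1/h=c_0\log n$ with a sufficiently small $c_0>0$, which does not depend on $s$ or $M$, then*

$$\sup_{f\in\mathcal F(s,M)}\mathbf E\|\hat f-f\|_2^2\le C(\log n)^{-2s}.$$

**Remark 2** The first bound covers the means and covariances of the structural parameters. It also covers the average counterfactual outcome $\mathbf E\,\phi(x,\beta)$ at any $x$ for which $\phi(x,\cdot)$ is analytic near $\Theta$, even outside the support of $X$. The exponent $\kappa$ and the constant $c_0$ depend on the model, and our proof does not compute them.

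### 4.2 Rate Optimality when a Direction Is Hidden

The distribution of $Y$ given $X=x$ integrates $\nu$ over the level sets of $\phi(x,\cdot)$. Oscillations along these level sets average out. The next condition says that there is one oscillation that averages out for every $x$.

**(H)** There are an interior point $b_0$ of $\Theta$ and a unit vector $\xi$ such that, for every $x\in\mathcal X$, the vector $\xi$ and the $q$ rows of $\partial_b\phi(x,b_0)$ are linearly independent.

**Theorem 5** *Assume (A1), (A2) and (H), and let $M$ be sufficiently large. There is $c>0$ such that for all large $n$,*

$$\inf_{\bar\nu}\sup_\nu\mathbf E\,W_1(\bar\nu,\nu)\ge\frac c{\log n},\qquad\inf_{\bar f}\sup_{f\in\mathcal F(s,M)}\mathbf E\|\bar f-f\|_2^2\ge c(\log n)^{-2s},$$

*where the infima are over all estimators. If (A3) also holds, $\hat\nu$ and $\hat f$ are therefore rate optimal.*

**Remark 3** Let $q=1$ and $d\ge2$, and let $\Theta$ have an interior point. Then (H) holds whenever $\partial\phi/\partial b_1$ has no zero on $\mathcal X\times\Theta$: take $\xi=(0,1,0,\dots,0)$. This includes models with a random intercept and the three examples of Section 2.1.

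**Remark 4** Suppose that $d>p+q$ and that, at some interior $b_0$, $\partial_b\phi(x,b_0)$ has rank $q$ for all $x\in\mathcal X$. The vectors $\partial_b\phi(x,b_0)^T\lambda$ form a null set in $\mathbf R^d$, so (H) holds. Such a model may be identified, as (2) is, but it cannot have polynomial minimax rates for the distribution or the density.

### 4.3 Rate Optimality when All Directions Are Visible

The nonlinear counterpart of the design condition of HKM is the following.

**(V)** $\partial_b\phi$ has rank $q$ on $\mathcal X\times\Theta$. For every $b\in\Theta$ and every $\xi\ne0$ there is a separating $(\lambda,x)$ with $\partial_b\phi(x,b)^T\lambda=\xi$.

**Theorem 6** *Assume (A1), (A2) and (V). Let $\Theta$ have an interior point, let the distribution of $X$ be known, and let $M$ be sufficiently large. Then*

$$\inf_{\bar f}\sup_{f\in\mathcal F(s,M)}\mathbf E\|\bar f-f\|_2^2\asymp n^{-2s/(2s+2d-q)}.$$

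The rate is attained by a series estimator constructed in the proof. We do not claim it for (3).

**Remark 5** Condition (V) holds for $\phi(x,b)=x^Tb$ when $U$ is an open spherical shell around the origin and $\mathcal X$ is its closure. A nonlinear example is the ideal point model $Y=\psi(X-\beta)$, where $\psi$ is analytic, has a positive definite Hessian and is minimal at zero, and the shell surrounds $\Theta$ without touching it. Every $(\lambda,x)$ with $\lambda\neq0$ and $x\in U$ is then separating. Since $v^T\nabla\psi(v)>0$ for $v\ne0$, the direction of $\nabla\psi(x-b)$ has degree one on a sphere in the shell. It therefore takes all values.

## 5 Extensions

### 5.1 Endogeneity

Because $Y$ may be a vector, triangular systems are special cases of (1). Take the first stage of HKM together with a nonlinear scalar outcome equation:

$$X=\Gamma Z+V,\qquad Y=\psi(X,\gamma).$$

The instruments $Z$ are independent of $\beta=(V,\gamma)$, and $V$ and $\gamma$ may be arbitrarily dependent. Assume (A1) with $Z$ in the role of the regressor. The matrix $\Gamma$ is then identified by the first stage regression, and we assume that it has full row rank.

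Treat $(X,Y)$ as the outcome and let $\lambda$ select $Y$. Then

$$J_w(v,\gamma)=\big(x,\ \psi(x,\gamma),\ \Gamma^T\partial_x\psi(x,\gamma)\big),\qquad x=\Gamma z+v.$$

Suppose that $\psi$ is known and analytic, and that $\gamma\mapsto(\psi,\partial_x\psi)(x,\gamma)$ is one-to-one with a Jacobian of full column rank for each $x$. Then (A3) holds, and Theorem 1 identifies the joint distribution of $(V,\gamma)$. The instruments need not have large support.

### 5.2 Binary Outcomes

Let $q=1$, and suppose that we observe only $X$, a price $T$ and the indicator $I\{\phi(X,\beta)\le T\}$. Let $(X,T)$ be independent of $\beta$, with a positive density on $U\times\mathcal Y$. The conditional mean of the indicator is $F_\nu(T|X)$. Under (A1)–(A3), Theorem 1, applied with the regressors restricted to $U$, identifies $\nu$.

## 6 Summary and Outlook

For known analytic structural functions and compactly supported coefficients, linearity can be replaced by a single crossing condition at one regressor value. The distribution of the coefficients is then identified, and its moments can be estimated at a polynomial rate. With a scalar outcome, the minimax rates under (H) and under (V) are those of the linear model. In semialgebraic models, no condition can give identification beyond $d=p+q$.

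Several questions remain. We have no necessary and sufficient condition for global identification. Conditions (H) and (V) do not exhaust all designs. The best exponent for moments is unknown. Finally, our argument needs both analyticity and an extreme type, so smooth models and unbounded coefficients require other methods.

## Appendix: Proofs

### Preliminary Lemmas

In this subsection and the next, (A1)–(A3) hold. The letter $u$ denotes a signed measure on $\Theta$ of total variation at most one, and $L=\log(1/\Delta(u))$, which may be infinite. The positive constants $c,C$ may change from line to line and never depend on $u$. For $v\in\mathbf C^d$ we write $v^2=v^Tv$, and $|v|$ is the Hermitian norm. Fix a separating $w_*=(\lambda_*,x_*)$.

**Lemma 7** *There are $\theta>0$ and a complex neighborhood of $x_*$ such that, for all $x$ in it and all $\lambda\in\mathbf C^q$,*

$$\Big|\int e^{\lambda^T\phi(x,b)}du(b)\Big|\le Ce^{C|\lambda|}\Delta(u)^\theta.$$

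**Proof.** Call the integral $H(x)$. Let $g(y)$ be $e^{\lambda^Ty}$ times a fixed smooth function that is supported in $\mathcal Y$ and equals one on $\phi(\mathcal X\times\Theta)$. For $x\in U$,

$$H(x)=(-1)^q\int F_u(y|x)\,\partial_1\cdots\partial_qg(y)\,dy.$$

So $\|H\|_{L_2(U)}\le Ce^{C|\lambda|}\Delta(u)$. Also, $H$ is holomorphic and bounded by $e^{C|\lambda|}$ on a fixed polydisc around $x_*$.

On a polydisc of radius $r$ around $x_*$, a polynomial of degree $N$ is bounded by $C_rA^N$ times its $L_2$ norm on $x_*+[-r,r]^p$. This follows from the Legendre expansion, and by scaling $A>1$ depends only on $p$. Choose $r$ so small that this cube lies in $U$, and that the Taylor polynomial of $H$ of degree $N$ has error at most $Ce^{C|\lambda|}(2A)^{-N}$ on the polydisc. On that polydisc we obtain

$$|H|\le Ce^{C|\lambda|}\big(A^N\Delta(u)+2^{-N}\big).$$

Optimizing over $N$ proves the lemma. □

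Define the entire function

$$G_\tau(\zeta)=\int e^{-\tau(b-\zeta)^2}du(b),\qquad\zeta\in\mathbf C^d.$$

Call $b_0\in\mathbf R^d$ *controlled* if there are $r,c,C>0$ such that

$$|G_\tau(\zeta)|\le Ce^{-c\tau}\quad\text{for all }u,\text{ all }|\zeta-b_0|<r\text{ and all }1\le\tau\le cL.$$

The controlled points form an open set, and every point outside $\Theta$ is controlled. So the set $\Sigma$ of uncontrolled points is a compact subset of $\Theta$. It does not depend on $u$. The next lemma shows that $\Sigma$ acts like a support.

**Lemma 8** *Let $N\subset\mathbf R^d$ be an open set containing $\Sigma$, and let $\Omega$ be a complex neighborhood of $\Theta$. There are $c,C$ such that for all bounded holomorphic $a$ on $\Omega$ and all $1\le\sigma\le cL$,*

$$\Big|\int a\,du\Big|\le C\sigma^d\sup_{N\cap\Omega}|a|+Ce^{-c\sigma}\|a\|_\Omega.$$

*The supremum over an empty set is zero.*

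**Proof.** Choose $r$ such that the closed polydiscs of radius $2r$ centered in $\Theta$ lie in $\Omega$. Put $\Theta_r=\Theta+[-r,r]^d$. The set $\Theta_r\setminus N$ is compact and consists of controlled points. By a finite covering, there is $\varrho\in(0,r]$ such that

$$|G_\sigma(b-i\xi/2)|\le Ce^{-c\sigma}\quad\text{for }b\in\Theta_r\setminus N,\ \ \xi\in[-\varrho,\varrho]^d,\ \ 1\le\sigma\le cL.$$

Consider the kernel

$$k(v)=e^{-\sigma v^2}\prod_{j=1}^d\frac{\sin(\varrho\sigma v_j)}{\pi v_j}.$$

Writing the product as a Fourier integral and completing the square gives

$$(k*u)(b)=\Big(\frac\sigma{2\pi}\Big)^d\int_{[-\varrho,\varrho]^d}e^{-\sigma|\xi|^2/4}\,G_\sigma(b-i\xi/2)\,d\xi.$$

Hence $|k*u|\le Ce^{-c\sigma}$ on $\Theta_r\setminus N$. Everywhere, $|k*u|\le C\sigma^d$. It remains to show that

$$\int_{\Theta_r}a(b)\,(k*u)(b)\,db=\int a\,du+O(e^{-c\sigma})\|a\|_\Omega.$$

Since $k$ is exponentially small outside $[-r,r]^d$, this follows from

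$$\int_{[-r,r]^d}a(b+v)k(v)\,dv=a(b)+O(e^{-c\sigma})\|a\|_\Omega,\qquad b\in\Theta.\tag{4}$$

For $d=1$, move the path to the lower half of the boundary of the rectangle $|\mathrm{Re}\,v|\le r$, $|\mathrm{Im}\,v|\le\varrho/2$. Split the sine into two exponentials, and move the term with $e^{i\varrho\sigma v}$ to the upper half. The pole at zero contributes $a(b)$. On its path, each factor $e^{-\sigma v^2\pm i\varrho\sigma v}$ has modulus at most $e^{-\sigma\varrho^2/4}$. This proves (4) for $d=1$. For general $d$ apply it to one variable at a time, which costs only powers of $\sigma$. □

Now fix a small closed complex ball $W$ around $w_*$ and a small complex $\varepsilon_0$-neighborhood $\Omega_0$ of $\Theta$, with three properties.

* $\Phi$ is holomorphic near $W\times\overline{\Omega}_0$.
* Lemma 7 applies to the $x$-component of every $w\in W$.
* For real $w\in W$, $\partial_bJ_w$ has rank $d$ on $\Theta$, and $|J_w(b)-J_w(b')|\ge c|b-b'|$ for $b,b'\in\Theta$.

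The last property follows from (A3) and compactness.

**Lemma 9** *Suppose that $\Sigma\ne\emptyset$. There are $b_0\in\Sigma$, a real $w_0\in W$ and a real neighborhood $N_0\subset\Omega_0$ of $\Sigma$ such that $z(b)=\Phi(w_0,b)-\Phi(w_0,b_0)$ has the following properties.*

*(i) $z\le0$ on $\Sigma$.*

*(ii) For every $\tau\ge1$ and every holomorphic $a$ with $\|a\|_{\Omega_0}\le1$, there is a complex measure $m$ on $W$, of total variation at most $Ce^{C\tau}$, with*

$$\Big|e^{\tau z(b)}a(b)-\int e^{\tau\Phi(w,b)}dm(w)\Big|\le Ce^{-c\tau},\qquad b\in N_0.$$

**Proof.** *Step 1: an extreme type.* Let $(w_0,b_0)$ maximize $\Phi(w,b)-A|w-w_*|^2$ over real $w\in W$ and $b\in\Sigma$. For large $A$, the point $w_0$ is interior, so $J_{w_0}(b_0)=2A(w_0-w_*)$. Compare the maximum with the value at $(w_0+v,b)$. For small real $v$ and $b\in\Sigma$, this gives

$$z(b)\le-v^T\big(J_{w_0}(b)-J_{w_0}(b_0)\big)+C|v|^2.$$

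Take $v$ to be a small fixed multiple of $J_{w_0}(b)-J_{w_0}(b_0)$, and translate so that $b_0=0$. For some $\gamma>0$ we obtain

$$z(b)\le-\gamma|b|^2,\qquad b\in\Sigma.\tag{5}$$

This proves (i).

*Step 2: matching the phase.* Choose a real $(q+p)\times d$ matrix $B$ with $B^T\partial_bJ_{w_0}(0)=I_d$. For small $v\in\mathbf C^d$ put

$$\Psi(v,b)=\Phi(w_0+Bv,b)-\Phi(w_0,b).$$

Then $\partial_v\partial_b\Psi(0,0)=I_d$, and $|\Psi(v,\cdot)|\le C|v|$ on $\Omega_0$. Let $D=\{\zeta\in\mathbf C^d:|\zeta|<\delta\}$ with $\delta$ small. By the implicit function theorem, the equation

$$\partial_b\Psi(v,\zeta)=\gamma\bar\zeta$$

has a continuous solution $v=v(\zeta)$ on $D$ with $|v(\zeta)|\le C|\zeta|$ and $w_0+Bv(\zeta)\in W$. Therefore

$$\Psi(v(\zeta),b)-\Psi(v(\zeta),\zeta)=\gamma\big[\bar\zeta^T(b-\zeta)+E(b,\zeta)\big],\qquad|E(b,\zeta)|\le C_1\delta|b-\zeta|^2,\tag{6}$$

for $\zeta\in D$ and $b\in\Omega_0$, with $C_1$ independent of $\delta$. For $|b-\zeta|\le\varepsilon_0/4$ this follows from Taylor's formula and Cauchy's estimates. For other $b$ it follows from $|\Psi|\le C|v|$.

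*Step 3: matching the factor $a$.* Put $t=\gamma\tau$. On the Banach space of bounded holomorphic functions on $D$, use the norm $\|g\|_t=\sup_De^{-t|\zeta|^2/2}|g(\zeta)|$. With $d\zeta$ denoting Lebesgue measure on $\mathbf C^d$, define

$$Pg(b)=\Big(\frac t\pi\Big)^d\int_De^{t\bar\zeta^T(b-\zeta)+tE(b,\zeta)}g(\zeta)\,d\zeta.$$

Let $\Pi g$ be the same integral with $E=0$. Both are holomorphic on $\Omega_0$. We use the identity

$$\mathrm{Re}\,\bar\zeta^T(b-\zeta)+\tfrac12|\zeta|^2=\tfrac12|b|^2-\tfrac12|b-\zeta|^2.\tag{7}$$

By (6) and (7), the operator norm of $P-\Pi$ is at most

$$\Big(\frac t\pi\Big)^d\int_{\mathbf C^d}e^{-t|y|^2/2}\big(e^{C_1\delta t|y|^2}-1\big)dy=\big(\tfrac12-C_1\delta\big)^{-d}-2^d.$$

Fix $\delta$ so small that this is at most $1/2$. The choice does not depend on $t$. By a Neumann series, the equation $g+(P-\Pi)g=a$ has a solution with $\|g\|_t\le2$. It satisfies

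$$Pg-a=\Pi g-g\ \text{ on }D,\qquad|Pg(b)|\le Ce^{t|b|^2/2}\ \text{ on }\Omega_0.\tag{8}$$

The second statement again uses (6) and (7).

Let $|b|\le\delta/2$, and substitute $\zeta=b+y$ in $\Pi g(b)$. The integrand is $e^{-t|y|^2}$ times $e^{-t\bar b^Ty}g(b+y)$, and the latter factor is holomorphic in $y$. By the mean value property, the ball $|y|<\delta/2$ contributes $g(b)(1+O(e^{-ct}))$. By (7), the rest contributes $O(e^{t|b|^2/2-ct})$. So

$$|Pg(b)-a(b)|\le Ce^{t|b|^2/2-ct},\qquad|b|\le\delta/2.$$

For $|b|>\delta/2$, (8) gives $|Pg(b)-a(b)|\le Ce^{t|b|^2-t\delta^2/8}$. Hence, for some $c_1>0$,

$$|Pg(b)-a(b)|\le Ce^{\tau\gamma|b|^2-2c_1\tau},\qquad b\in\Omega_0.$$

By (5), the set $N_0=\{b\in\Omega_0\cap\mathbf R^d:z(b)+\gamma|b|^2<c_1\}$ contains $\Sigma$. On it, $|e^{\tau z}(Pg-a)|\le Ce^{-c_1\tau}$. Finally, by (6),

$$e^{\tau z(b)}Pg(b)=\Big(\frac t\pi\Big)^d\int_De^{\tau\Phi(w_0+Bv(\zeta),b)}\;e^{-\tau\Phi(w_0,0)-\tau\Psi(v(\zeta),\zeta)}g(\zeta)\,d\zeta.$$

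This has the form required in (ii). □

### Proof of Theorems 3 and 1

We show that $\Sigma$ is empty. Suppose it is not. Take $z$ and $N_0$ from Lemma 9, with $b_0=0$.

Let $\|a\|_{\Omega_0}\le1$. The difference in Lemma 9(ii) is holomorphic in $b$. It is at most $Ce^{-c\tau}$ on $N_0$ and at most $Ce^{C\tau}$ on $\Omega_0$. Apply Lemma 8 with $\sigma$ a large fixed multiple of $\tau$. It shows that the $u$-integral of the difference is $O(e^{-c\tau})$ for $1\le\tau\le cL$. By Lemma 7, the $u$-integral of $\int e^{\tau\Phi(w,\cdot)}dm(w)$ is at most $Ce^{C\tau-\theta L}$. After decreasing $c$, we obtain for some $c_2>0$ and all bounded holomorphic $a$,

$$\Big|\int e^{\tau z}a\,du\Big|\le Ce^{-c_2\tau}\|a\|_{\Omega_0},\qquad1\le\tau\le cL.\tag{9}$$

We now remove the factor $e^{\tau z}$. Let $r\in(0,1)$, to be chosen later, and let $|\zeta|<r$. Consider the entire function

$$H(\eta)=\int e^{\tau\eta z(b)}e^{-\tau(b-\zeta)^2}du(b),\qquad\eta\in\mathbf C.$$

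Its value at zero is $G_\tau(\zeta)$. The numbered constants below do not depend on $r$.

The Gaussian factor is at most $e^{C_2\tau}$ on $\Omega_0$. Put $\eta_0=1+(C_2+1)/c_2$. Then (9), with $\tau\eta$ in place of $\tau$, gives

$$|H(\eta)|\le Ce^{-\tau},\qquad\eta\in[\eta_0,\eta_0+2],\ \ 1\le\tau\le cL.\tag{10}$$

Next let $\epsilon\in(0,1)$, and suppose that $|\eta|\le\eta_0+4$ and $\mathrm{Re}\,\eta\ge-\epsilon$. By Lemma 9(i), the set $N=\{b\in\Omega_0\cap\mathbf R^d:z(b)<r\}$ contains $\Sigma$. For $b\in N$ there are two cases.

* If $\mathrm{Re}\,\eta\ge0$, then $z(b)\,\mathrm{Re}\,\eta\le(\eta_0+4)r$.
* If $\mathrm{Re}\,\eta<0$, then $|z(b)|\le C|b|$ gives $z(b)\,\mathrm{Re}\,\eta-|b|^2\le C_3\epsilon^2$.

Also $\mathrm{Re}\,(b-\zeta)^2\ge|b|^2-O(r)$. So the integrand of $H$ is at most $e^{\tau(C_3\epsilon^2+C_4r)}$ on $N$, and it is at most $e^{C\tau}$ on $\Omega_0$. Lemma 8, again with $\sigma$ a large multiple of $\tau$, yields

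$$|H(\eta)|\le C_r\tau^de^{\tau(C_3\epsilon^2+C_4r)},\qquad1\le\tau\le c_rL.\tag{11}$$

Consider the slit half disc

$$\{\mathrm{Re}\,\eta>0,\ |\eta|<\eta_0+3\}\setminus[\eta_0+1,\eta_0+2].$$

The harmonic measure of the slit is positive in this domain and vanishes on the imaginary axis. By Hopf's lemma, its value at the point $\epsilon$ is at least $c_3\epsilon$ for small $\epsilon$. Apply the maximum principle to the subharmonic function $\log|H(\eta-\epsilon)|$, using (10) on the slit and (11) on the rest of the boundary. At $\eta=\epsilon$ it gives

$$|G_\tau(\zeta)|\le C_r\tau^d\exp\{\tau(C_3\epsilon^2+C_4r-c_3\epsilon)\},\qquad1\le\tau\le c_rL.$$

Choose first $\epsilon$ and then $r$ so small that the exponent is negative. Then $b_0$ is controlled, which contradicts $b_0\in\Sigma$.

Thus $\Sigma=\emptyset$, and Lemma 8 applies with $N=\emptyset$. If $1\le cL<\infty$, the choice $\sigma=cL$ proves Theorem 3. If $L=\infty$, let $\sigma\to\infty$. If $cL<1$, the claim is trivial. Since $\Delta(u)$ is bounded, we may take $\kappa\le1$.

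In particular, $\Delta(u)=0$ implies that all moments of $u$ vanish, so that $u=0$. Applied to half the difference of two distributions, this is Theorem 1. □

### Proof of Theorem 2

Fix values of the discrete components of the regressor and the outcome. Let $A$ be the set of $(x,y,b)\in\mathbf R^{p+q+d}$ such that type $b$ has the given discrete outcome and its real outcomes are at most $y$. This produces finitely many semialgebraic sets, to which we add the whole space. Let $G$ be the square of the product of the nonzero polynomials that describe them. Each indicator $I_A$ is locally constant on $\{G>0\}$.

On that set, for $|\alpha|\le N$,

$$\partial_b^\alpha G^t=G^{t-N}P_\alpha(t,b,x,y),$$

where $P_\alpha$ is a polynomial of degree at most $N\deg G$ in $(x,y)$. Regard the $P_\alpha$ as polynomials in $(x,y)$ over the field of rational functions of $(t,b)$. There are $\binom{N+d}d$ of them, in a space of dimension $O(N^{p+q})$. Since $d>p+q$, they are linearly dependent for large $N$.

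Clearing denominators, we obtain an operator

$$T_t=\sum_{|\alpha|\le N}c_\alpha(t,b)\,\partial_b^\alpha$$

with polynomial coefficients such that $T_tG^t=0$ on $\{G>0\}$. It does not involve $x$ or $y$. After dividing by a power of $t$, we may assume that $T_0\ne0$.

For $t>N+1$, the function $I_AG^t$ is $N$ times continuously differentiable in $b$, and its derivatives vanish where $G=0$. So for every smooth compactly supported $\chi$ and all $(x,y)$,

$$\int I_A\,G^t\,T_t^*\chi\,db=0,$$

where $T_t^*$ is the formal transpose. The left side is holomorphic in $t$ for $\mathrm{Re}\,t>0$, so it vanishes for all $t>0$. For almost every $(x,y)$, the polynomial $G(x,y,\cdot)$ is positive almost everywhere. Letting $t\downarrow0$ then gives

$$\int I_A(x,y,b)\,T_0^*\chi(b)\,db=0.$$

By Fubini's theorem and right continuity in $y$, for almost every $x$ this holds for all $y$. The choice of the whole space for $A$ gives $\int T_0^*\chi=0$.

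If $\chi$ is supported in the given ball and is sufficiently small, $\nu+T_0^*\chi\,db$ is therefore a probability distribution that is observationally equivalent to $\nu$. The operator $T_0^*$ is nonzero and has polynomial coefficients, so it is nonzero on every smaller ball. Disjoint balls give infinitely many linearly independent perturbations. □

### Proof of Theorem 4

We have $Q_n(\nu')=\iint k_n\,d\nu'd\nu'$, where $k_n(b,b')$ is the sample mean of

$$\int_{\mathcal Y}\big(I\{Y_i\le y\}-I\{\phi(X_i,b)\le y\}\big)\big(I\{Y_i\le y\}-I\{\phi(X_i,b')\le y\}\big)\,dy.$$

These functions of $(b,b')$ are uniformly bounded and uniformly Lipschitz. This justifies the net in Section 3. By Dudley's entropy bound, it also gives $\mathbf E\sup|k_n-\mathbf Ek_n|\le Cn^{-1/2}$. For fixed $\nu'$ we have $\mathbf EQ_n(\nu')-\mathbf EQ_n(\nu)=\Delta(\nu'-\nu)^2$. Hence

$$\mathbf E\,\Delta(\hat\nu-\nu)^2\le Cn^{-1/2}.$$

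Theorem 3 and Jensen's inequality give the first claim.

For the other claims, take $\Omega$ to be a fixed ball. In the dual formula for $W_1$ it suffices to use uniformly bounded 1-Lipschitz functions on $\mathbf R^d$. Convolve such a function, at scale $1/K$, with a Schwartz kernel of integral one whose Fourier transform has compact support. The result differs from the function by at most $C/K$. It is entire and bounded by $Ce^{CK}$ on $\Omega$. Thus

$$\mathbf E\,W_1(\hat\nu,\nu)\le C/K+Ce^{CK}n^{-\kappa/4}.$$

Similarly, Plancherel's theorem and the first claim for $a(b)=e^{i\omega^Tb}$ give

$$\mathbf E\|\hat f-f\|_2^2\le Ch^{2s}+Ch^{-d}e^{C_5/h}n^{-\kappa/2},$$

where $C_5$ depends only on $\Omega$. Take $K=1/h=c_0\log n$ with $c_0$ small. □

### Proof of Theorem 5

Translate so that $b_0=0$. Let $B(x,b)$ be the matrix whose rows are those of $\partial_b\phi(x,b)$, followed by $\xi^T$. By (H) and compactness, it has full row rank for $x\in\mathcal X$ and $b$ in a closed ball $\Theta_0\subset\Theta$ around zero. The vector field $V=B^T(BB^T)^{-1}e_{q+1}$ satisfies

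$$(\partial_b\phi)V=0,\qquad\xi^TV=1.$$

It is holomorphic in $b$ and bounded on a complex neighborhood of $\Theta_0$, uniformly in $x$.

We use even cutoff functions $0\le\chi_N\le1$ that are supported in $\Theta_0$ and equal one on a fixed smaller ball. Each derivative is bounded uniformly in $N$, and

$$|\partial^\alpha\chi_N|\le(CN)^{|\alpha|},\qquad|\alpha|\le N.$$

Such functions are obtained by convolving a fixed smooth cutoff with $N$ mollifiers of width $c/N$.

Let $T\chi=\operatorname{div}_b(\chi V)$. Then $|T^N\chi_N|\le(CN)^N$. Indeed, at any point we may replace $\chi_N$ by its Taylor polynomial of degree $N$, which is bounded by $C^N$ on a polydisc of fixed radius. Cauchy's estimate on $N$ nested polydiscs gives the bound.

For smooth $g$, the function $g(\phi(x,\cdot))$ is constant along $V$. Integrating by parts $N$ times gives

$$\Big|\int g(\phi(x,b))\chi_N(b)e^{iK\xi^Tb}db\Big|=K^{-N}\Big|\int g(\phi(x,b))\,T^N\chi_N(b)\,e^{iK\xi^Tb}db\Big|\le\Big(\frac{CN}K\Big)^N\|g\|_\infty.$$

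Take $N=\lfloor cK\rfloor$ with $c$ small, and put $u_K(b)=\chi_N(b)\sin(K\xi^Tb)$. Then $\int u_K=0$. The image of $u_K\,db$ under $\phi(x,\cdot)$ has total variation at most $Ce^{-cK}$, uniformly in $x$.

Let $f_0$ be a smooth density supported in $\Theta$ and positive on $\Theta_0$, shrinking $\Theta_0$ if necessary. Put $f_1=f_0+cK^{-s}u_K$. Since $\|u_K\|_{H^s}\le CK^s$, both densities lie in $\mathcal F(s,M)$ for large $M$. Moreover, $\|f_1-f_0\|_2\ge cK^{-s}$. If $K$ is a large multiple of $\log n$, the total variation distance between the two distributions of the sample tends to zero. The two-point bound (Tsybakov, 2009, Theorem 2.2) proves the second claim.

For the first claim use $f_1=f_0+cu_K$. The test function $\sin(K\xi^Tb)/K$ shows that the Wasserstein distance between $f_0$ and $f_1$ is at least $c/K$. □

### Proof of Theorem 6

For $u\in L_2(\Theta)$, let $Ru(x,\cdot)$ be the density of the image of $u\,db$ under $\phi(x,\cdot)$. Since $\partial_b\phi$ has rank $q$, the operator $R$ is bounded for the $L_2$ norms and for the supremum norms. Put $m=(d-q)/2$.

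*Step 1: an elliptic estimate.* We show that

$$\|u\|_{H^{-m}}\le C\|Ru\|_{L_2(U\times\mathbf R^q)},\qquad u\in L_2(\Theta).\tag{12}$$

The separating $w$ form an open set that is invariant under scaling of $\lambda$. At such $w$, the map $(w,b)\mapsto(b,\partial_b\Phi(w,b))$ is a submersion, and hence open. By (V) and compactness there is a smooth function $0\le\chi(w)\le1$ with these properties:

* It vanishes for small $|\lambda|$ and is homogeneous of degree zero in $\lambda$ for $|\lambda|\ge1$.
* Its support lies in the cone over a compact set of separating points.
* For $b\in\Theta$, every sufficiently large $\xi$ equals $\partial_b\Phi(w,b)$ for some $w$ with $\chi(w)>0$.

On a small neighborhood of $\Theta$, let $A$ be the operator with oscillatory kernel

$$\int\chi(w)\,e^{i(\Phi(w,b)-\Phi(w,b'))}dw.$$

By Plancherel's theorem, $\langle Au,u\rangle\le C\|Ru\|^2_{L_2(U\times\mathbf R^q)}$.

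Off the diagonal the kernel is smooth, by integration by parts, because $J_w(b)\ne J_w(b')$. Near the diagonal write the phase as $\Xi^T(b-b')$, where

$$\Xi(w,b,b')=\int_0^1\partial_b\Phi\big(w,b'+t(b-b')\big)\,dt.$$

The map $w\mapsto\Xi$ is a submersion and is linear in $\lambda$, with $|\Xi|\asymp|\lambda|$. The image of $\chi(w)\,dw$ under this map therefore has a smooth density $a(b,b',\xi)$. For large $|\xi|$, this density is homogeneous of degree $q-d$ in $\xi$, and it is positive when $b=b'\in\Theta$.

So $A$ is a pseudodifferential operator of order $-2m$ with a positive principal symbol near $\Theta$. Gårding's inequality gives

$$\|u\|_{H^{-m}}^2\le C\|Ru\|^2_{L_2(U\times\mathbf R^q)}+C\|u\|^2_{H^{-m-1/2}}.$$

If (12) failed, there would be real $u_j$ with $\|u_j\|_{H^{-m}}=1$ and $Ru_j\to0$. A subsequence would converge in $H^{-m-1/2}$ to a distribution $u$ supported in $\Theta$, and $u\ne0$ by the last display. This $u$ annihilates $e^{i\Phi(w,\cdot)}$ for all $w\in\mathbf R^q\times U$. Hence $Au=0$, and $u$ is smooth by ellipticity. Theorem 3, applied with the regressors restricted to $U$, then gives $u=0$. This contradiction proves (12).

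*Step 2: the upper bound.* Let $e_j$, $j\in\mathbf Z^d$, be the Fourier basis of a cube that contains $\Theta$ in its interior. By (12),

$$\Big|\int\bar e_j\,u\Big|\le C(1+|j|)^m\|Ru\|_{L_2(U\times\mathbf R^q)}.$$

The Riesz representation theorem gives $g_j\in L_2(U\times\mathbf R^q)$ with $\|g_j\|_2\le C(1+|j|)^m$ and $\iint g_j\,Ru=\int\bar e_j\,u$ for all $u\in L_2(\Theta)$.

Let $\ell$ be the density of Lebesgue measure on $U$ with respect to the distribution of $X$. It is bounded by (A1). The statistic

$$\hat c_j=\frac1n\sum_{i=1}^n\ell(X_i)\,g_j(X_i,Y_i)$$

is unbiased for $\int\bar e_jf$. Since $Rf\le CM$, its variance is at most $C(1+|j|)^{d-q}/n$. The estimator $\sum_{|j|\le K}\hat c_je_j$, restricted to the cube, has risk at most

$$C\big(K^{-2s}+K^{2d-q}/n\big).$$

Take $K=n^{1/(2s+2d-q)}$.

*Step 3: the lower bound.* Keep this $K$, and assume that zero is interior to $\Theta$. Take a small cube $Q$ centered at zero, and an even smooth cutoff $\chi_0\ge0$ that equals one on $Q$ and is supported in the interior of $\Theta$. Let $f_0$ be a smooth density supported in $\Theta$ and positive on the support of $\chi_0$. By the rank condition, $Rf_0(x,y)\ge c$ whenever $y\in\phi(x,\operatorname{supp}\chi_0)$.

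Let $\omega_1,\dots,\omega_N$ be the Fourier frequencies of $Q$ with positive coordinates and norm at most $K$. Then $N\asymp K^d$. For $\epsilon\in\{-1,1\}^N$ put

$$u_\epsilon(b)=\delta\,\chi_0(b)\sum_j\epsilon_j\sin(\omega_j^Tb),\qquad\delta=c_4K^{-s-d/2}.$$

Then $\int u_\epsilon=0$ and $\|u_\epsilon\|_{H^s}\le Cc_4$. By orthogonality on $Q$, $\|u_\epsilon-u_{\epsilon'}\|_2^2$ is at least $c\delta^2$ times the Hamming distance between $\epsilon$ and $\epsilon'$.

For each $(x,y)$ we have $R(\chi_0g)(x,y)=\int g\,d\mu$, where $\mu$ is a measure on the level set $\{\phi(x,\cdot)=y\}$. It gives mass at most $Cr^{d-q}$ to any ball of radius $r$. Insert the weights $e^{-|\omega|^2/K^2}$, sum over all frequencies of $Q$, and apply Poisson summation over its period lattice $\Lambda$. This gives

$$\sum_j\Big|\int e^{i\omega_j^Tb}d\mu\Big|^2\le CK^d\iint\sum_{l\in\Lambda}e^{-K^2|b-b'-l|^2/4}\,d\mu(b)\,d\mu(b')\le CK^q.$$

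Let the signs be independent and uniform. The average of $\mathbf E\int(Ru_\epsilon)^2(X,y)\,dy$ over the signs is then at most $C\delta^2K^q$. By Hoeffding's inequality on a grid, $\|u_\epsilon\|_\infty\le C\delta(K^d\log K)^{1/2}=o(1)$ with probability tending to one.

Bound the Kullback–Leibler divergence by the $\chi^2$ divergence, and use Markov's inequality. For at least half of all $\epsilon$, the function $f_0+u_\epsilon$ then lies in $\mathcal F(s,M)$, and the divergence of its sample distribution from that of $f_0$ is at most

$$Cn\delta^2K^q=Cc_4^2K^d.$$

A greedy selection from this half gives $e^{cN}$ sign vectors with mutual Hamming distances at least $N/8$. The corresponding densities have squared distances at least $c\,c_4^2K^{-2s}$. For small $c_4$, Fano's inequality (Tsybakov, 2009, Theorem 2.5) completes the proof. □
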